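# A Round-Complexity Perspective on Distillation-based Collaborative Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In distillation-based collaborative learning, parties communicate through averaged predictions on unlabeled public inputs. Park, Hong and Hwang proved that a kernel version of this scheme is nearly minimax optimal on $n$ private samples. It uses about $n^{1/(2r+s)}$ public inputs and about as many rounds, where $r$ and $s$ are the source and capacity exponents. We ask how far these two resources can be reduced by an arbitrary server that observes only the averaged predictions.

When public and private inputs have the same distribution, we determine the minimax risk, up to logarithmic factors, for every fixed number of rounds and every number of public inputs. With the public sample size of Park et al., $(1+o(1))\log\log n/\log(1+\frac1{2r})$ rounds are necessary and sufficient. If the density ratio is only bounded by a constant $B>1$, however close to one, then $\Omega(\log n)$ rounds are necessary for any number of public inputs, and $O(\log^4 n)$ rounds suffice.

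## 1 Introduction

Distillation-based Collaborative Learning (DCL) lets parties train together without exchanging data or parameters [13]. In each round, the parties train locally and predict on a public set. The server then averages these predictions into a consensus.

Park, Hong and Hwang [17] analyzed a kernel version, DCL-KR. With $n_0\ge n^{1/(2r+s)}\log^3n$ public inputs, its error is $O(B^rn^{-r/(2r+s)}\log n)$ for any number of heterogeneous parties. Here $B$ bounds the density of the private inputs with respect to the public ones. This error is almost optimal, but their stopping rule takes order $n^{1/(2r+s)}$ rounds.

In DCL-KR the public inputs only carry messages. They also contain information about the input distribution, which a server can use to save rounds. We determine how many can be saved. Our contributions are the following.

1. In Section 3, we show that the minimax risk with $T$ rounds and $B=1$ is $n^{-r/(2r+s)}+n_0^{-r\alpha_T}$ up to logarithmic factors, with an explicit exponent $\alpha_T$. The lower bound allows adaptive randomized servers, exact real arithmetic, minibatches and several local steps.
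2. We deduce that the guarantee of [17] takes $\Theta(\log\log n)$ rounds when $B=1$, and we identify the leading constant.
3. In Section 4, we show that every $B>1$ raises the number of rounds to between $\log n$ and $\log^4n$. A shift that costs a constant factor in the risk bound of [17] therefore costs exponentially more interaction.

## 2 Related Work

**Distillation-based Collaborative Learning.** Afonin and Karimireddy [1] and Park et al. [16, 17] study specific distillation algorithms through kernel regression. The analysis in [17] builds on that of FedAvg by Su et al. [22]. Dubey and Huo [8] obtain matching bounds for a different resource, the number of bits used to send logits.

**Decentralized Learning with Kernel Regression.** Chang et al. [7] use unlabeled data to improve divide-and-conquer regression. Lin et al. [14] add $\ell$ Newton iterations with local Hessians. The local sample size they require exceeds $n^{1/(2r+s)}$ by a factor $n^{\Theta(1/\ell)}$. For our public sample, the corresponding exponent is exponentially small in $T$ and is optimal.

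The closest upper bound is FALKON [19], which builds a preconditioner from Nyström centers and needs $O(\log n)$ iterations. It can be adapted to our model when $B=1$. Our algorithm combines this preconditioner with variance reduction [11, 12] and a decreasing ridge parameter, as in [15]. The schedule and its analysis are new.

**Lower Bounds and Preconditioner Recovery.** The multi-round lower bounds of [2, 25] concern optimization error and restrict the iterates to a span. Bounds for unrestricted matrix-vector queries [5, 21] use conditioning of random matrices, a technique we borrow. To our knowledge, no earlier lower bound relates statistical risk, rounds and public sample size in the setting of [17]. Our upper bound for $B>1$ applies the matrix-dictionary recovery idea of Jambulapati et al. [10].

*Table 1: Rounds used to reach the nearly minimax rate with $n_0=n^{1/(2r+s)}\log^3n$.*

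| Method | $B=1$ | fixed $B>1$ |
|---|---|---|
| DCL-KR [17] | $\Theta(n^{1/(2r+s)})$ | $\Theta(n^{1/(2r+s)})$ |
| FALKON [19], adapted | $O(\log n)$ | not covered |
| This work, upper bound | $O(\log\log n)$ | $O(\log^4n)$ |
| This work, lower bound | $\Omega(\log\log n)$ | $\Omega(\log n)$ |

## 3 The Trade-off between Rounds and Public Inputs

### 3.1 Preliminaries

Let $k$ be a Mercer kernel with $k(x,x)\le1$ on a compact subset of a Euclidean space. Let $\mathbb H_k$ be its RKHS and put $k_x=k(\cdot,x)$.

The private data are $n$ i.i.d. pairs $(x_i,y_i)$ with input law $\rho$ and regression function $f^*$. They are partitioned arbitrarily among the parties. We write $\Sigma=\int k_x\otimes k_x\,d\rho$, and $\|\cdot\|_\rho$ for the norm of $L^2(\rho)$.

The public set $Z$ consists of $n_0$ further independent inputs from a law $\tilde\rho$ with $\rho\le B\tilde\rho$. Thus $B=1$ means $\tilde\rho=\rho$. Put $W=\operatorname{span}\{k_z:z\in Z\}$.

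#### 3.1.1 Consensus Protocols

A *$T$-round consensus protocol* fixes a learning rate $\eta\in(0,1)$ and a number of local steps $E\le\bar E$, where $\bar E$ is a constant. To allow minibatches, each private point is independently assigned to one of $T$ equally likely folds. Round $t$ has three steps.

1. The server broadcasts a vector in $\mathbb R^{n_0}$ and a set of folds.
2. Each party distills the vector into its least-squares fit $h_t\in W$. Starting from $h_t$, it takes $E$ gradient steps on half the mean squared error of its points in those folds.
3. The server receives the average of the resulting predictions on $Z$, weighted by the numbers of points used. It also learns the total number of points used.

After round $T$, the server outputs any function $\hat f$. Its choices may be arbitrary measurable functions of the kernel, the problem parameters, $Z$, earlier replies and its own randomness. DCL-KR is the protocol that uses all folds and rebroadcasts the last consensus.

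When $E=1$, a round reveals the projection onto $W$ of $\sum_i(h_t(x_i)-y_i)k_{x_i}$, summed over the points used. This does not depend on the partition.

### 3.2 DCL-VR Algorithm

For $r\in[\frac12,1]$ and $s\in(0,1)$, put $q_\pm=1\pm\frac1{2r}$ and

$$
\beta_T=\min_{1\le l\le T}\frac{s+2r\,q_-^{\,l}}{s-1+2r\,q_+^{\,T+1-l}},\qquad \alpha_T=1-\beta_T. \tag{1}
$$

For each $N\ge1$, Lemma A.2 gives a *schedule* $1=\lambda_0\ge\dots\ge\lambda_T=N^{-\alpha_T}$ such that

$$
\psi(\lambda_{t-1})=N\lambda_t\,\psi(\lambda_t),\quad\text{where }\ \psi(\lambda)=\lambda^{2r-1}\min(\lambda,\tau),\quad\tau=\lambda_T^{1-s}. \tag{2}
$$

Our variance-reduced algorithm uses $E=1$, a large constant $C_1$, and

$$
L=\lceil\log_2n\rceil,\quad n_1=\Big\lfloor\frac{n_0}{TL+1}\Big\rfloor,\quad N=\min\Big\{\frac{n_1}{C_1\log n},\Big(\frac n{C_1T}\Big)^{\frac1{(2r+s)\alpha_T}}\Big\}.
$$

It outputs zero if $N<1$.

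**Algorithm 1 (DCL-VR).**

1. Take disjoint batches $Z_0$ and $Z_{t,l}$ ($t\le T$, $l\le L$) of $n_1$ public inputs each. Let $P$ project onto $W_0=\operatorname{span}\{k_z:z\in Z_0\}$. Let $\Sigma_0$ and $\Sigma_{t,l}$ be the averages of $Pk_z\otimes Pk_z$ over the batches. Set $f_0=0$.
2. For $t=1,\dots,T$, broadcast the values of $f_{t-1}$ on $Z$ and select fold $t$. Recover the average $g_t$ of $(f_{t-1}(x_i)-y_i)Pk_{x_i}$ over this fold. Starting from $u_0=0$, compute at the server
$$u_l=u_{l-1}-(\Sigma_0+\lambda_t)^{-1}\big[g_t+\Sigma_{t,l}(u_{l-1}-f_{t-1})+\lambda_tu_{l-1}\big],\quad l\le L,$$
and set $f_t=u_L$.
3. Output $f_T$ with its values clipped to $[-1,1]$.

### 3.3 Theoretical Results

We use the conditions of [17] with normalized constants.

**Assumption 3.1.** $\operatorname{Var}(y\mid x)\le1$.

**Assumption 3.2.** The $i$th eigenvalue of $\Sigma$ is at most $i^{-1/s}$.

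**Assumption 3.3.** $f^*=\Sigma^{r-1/2}g$ for some $g$ with $\|g\|_{\mathbb H_k}\le1$.

Park et al. also require a Bernstein noise condition, full support and a matching lower bound on the eigenvalues. Our upper bounds do not need these conditions, and our lower bounds persist under them (Remark A.4).

Define the minimax risk

$$
\mathcal R(n,n_0,T,B)=\sup_k\ \inf_{\text{protocol}}\ \sup\ \mathbb E\|\hat f-f^*\|_\rho .
$$

The inner supremum is over data laws satisfying the assumptions, public laws with $\rho\le B\tilde\rho$, and partitions. Throughout, $c,C>0$ depend only on $r,s,\bar E$, and $n$ exceeds a constant depending on these parameters.

**Theorem 3.4.** *For all $n_0\ge1$ and $1\le T\le\log n$,*

$$
c\,n^{-\frac r{2r+s}}+(\log n)^{-CT^2}n_0^{-r\alpha_T}\ \le\ \mathcal R(n,n_0,T,1)\ \le\ C\Big(\frac Tn\Big)^{\frac r{2r+s}}+C\Big(\frac{T\log^2n}{n_0}\Big)^{r\alpha_T}.
$$

*DCL-VR attains the upper bound.*

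For fixed $T$, the number of public inputs needed for the minimax rate is therefore $n^{1/((2r+s)\alpha_T)}$, up to logarithmic factors.

- Since $\alpha_1=1/(2r+s)$, one round needs about as many public inputs as private samples.
- For $r=\frac12$, the exponent is $\alpha_T=(2^T-1)/(2^T-1+s)$.
- For $r=1$ and $s=\frac12$, one, two and three rounds need about $n$, $n^{16/25}$ and $n^{10/19}$ public inputs. The limit is the $n^{2/5}$ of [17].

Now take $n_0=\lceil n^{1/(2r+s)}\log^3n\rceil$. Let $T^*(n,B)$ be the least $T$ such that $\mathcal R(n,n_0,T,B)\le n^{-r/(2r+s)}\log n$.

**Corollary 3.5.** *As $n\to\infty$,*

$$
T^*(n,1)=\frac{\log\log n}{\log(1+\frac1{2r})}+O(\log\log\log n).
$$

#### 3.3.1 Proof Sketch of Theorem 3.4 and Comments

The server must invert a covariance that it knows only through $Z$. The resulting error scales with the error of the previous model, weighted by the leverage scores. In the worst case these scores concentrate on a set of mass $\tau$. We therefore track the largest mean squared error carried by mass $\tau$. A round with ridge parameter $\lambda$ divides this quantity by about $n_0\lambda$ and adds a bias $\psi(\lambda)$. Balancing the two gives (2). (Appendix A.2)

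For the lower bound, the target has $T+1$ blocks with eigenvalues near $\lambda_0,\dots,\lambda_T$. The input law has many random atoms, and $Z$ misses most of them. Until the server has learned block $j-1$, that block acts on the unseen atoms like label noise. By (2), this noise is strong enough to hide block $j$. The server thus learns at most one block per round. (Appendix A.3)

## 4 Public Distribution Shift

When $B>1$, the public covariance may be much larger than the private one in some directions. It then fails as a preconditioner.

**Theorem 4.1.**

*(a) For all $B>1$ and all $n_0,T\ge1$,*
$$\mathcal R(n,n_0,T,B)\ge\min(B-1,1)\,e^{-CT}.$$

*(b) For all $B\ge1$, $n_0\le n^2$ and $T\ge C\log^4n$,*
$$\mathcal R(n,n_0,T,B)\le Cn^{-\frac r{2r+s}}+C\Big(\frac{B\log n}{n_0}\Big)^r.$$

*Consequently, for each fixed $B>1$ and all large $n$, we have $c\log n\le T^*(n,B)\le C\log^4n$.*

In (a), the private law hides a random covariance of dimension $O(T)$ in a component of mass $e^{-O(T)}$. The public law does not depend on this covariance, so more public inputs cannot help. In (b), the density bound ensures that some reweighting of $Z$ is a good preconditioner. The server finds one from the consensus replies, without knowing the density ratio. The proofs are in Appendix B.

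## 5 Conclusions

Without shift, the polynomial number of rounds in DCL-KR can be reduced to order $\log\log n$ and no further. For a fixed number of rounds, (1) gives the exact exponent of the required public sample size. Any fixed amount of shift rules out the doubly logarithmic regime. Appendix C discusses what remains open.

## A Details on Section 3

### A.1 Basic Notions

Unmarked norms are Hilbert or operator norms. Put $\|f\|_\lambda^2=\|f\|_\rho^2+\lambda\|f\|^2$. The assumptions give $|f^*|\le1$ and $\operatorname{tr}\Sigma(\Sigma+\lambda)^{-1}\le C\lambda^{-s}$. The trace bound also holds for compressions of $\Sigma$. We begin with a standard Nyström estimate (compare [18]).

**Lemma A.1.** *Let $P$ be an orthogonal projection with $(I-P)\Sigma(I-P)\preceq\lambda$. Then $f^\lambda=(P\Sigma P+\lambda)^{-1}P\Sigma f^*$ satisfies $\|f^\lambda-f^*\|_\lambda\le3\lambda^r$.*

*Proof.* Cordes' inequality [9] gives $\|(I-P)f^*\|\le\|(I-P)\Sigma^{1/2}\|^{2r-1}\le\lambda^{r-1/2}$. Hence $\|(I-P)f^*\|_\lambda\le\sqrt2\lambda^r$. By spectral calculus, $\bar f=(\Sigma+\lambda)^{-1}\Sigma f^*$ satisfies $\|\bar f-f^*\|_\lambda\le\lambda^r$. Finally, $f^\lambda$ is the $\|\cdot\|_\lambda$-orthogonal projection of $\bar f$ onto the range of $P$. Its error is therefore at most the sum of these two bounds. ∎

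**Lemma A.2.** *The schedule (2) exists. Moreover, $\alpha_T\ge\frac1{2r+s}$ and $\frac s2q_+^{-T}\le\beta_T\le q_+^{-T}$.*

*Proof.* Taking $l=1$ in (1) gives $\beta_T\le1-\frac1{2r+s}$ and $\beta_T\le q_+^{-T}$. Every numerator in (1) is at least $s$ and every denominator is at most $2q_+^T$, which gives the lower bound.

Put $b=s+(1-s)\beta_T\in(\beta_T,1)$ and $e(x)=(2r-1)x+\min(x,b)$. Define a decreasing positive sequence by $x_0=1$ and $x_t+e(x_t)=e(x_{t-1})$. If $x_T=\beta_T$, then $\lambda_t=N^{x_t-1}$ satisfies (2) with $\tau=N^{b-1}$.

Writing $e_t=e(x_t)$ and solving the recursion gives

$$e_t=\min\{b+q_-(e_{t-1}-b),\ e_{t-1}/q_+\},\qquad e_0=b+2rq_-.$$

Both branches are nondecreasing maps. The first is active when $x_t\ge b$, which happens on an initial segment of times. Hence

$$e_T=\min_{1\le l\le T+1}(b+2rq_-^l)\,q_+^{-(T+1-l)}.$$

By (1), the minimum over $l\le T$ equals $2r\beta_T$. In particular $b+2rq_-^T\ge(2r+1)\beta_T$. So the term $l=T+1$ is at least $(1-q_-)b+q_-(2r+1)\beta_T\ge2r\beta_T$. Thus $e(x_T)=2r\beta_T$. Since $\beta_T<b$, this forces $x_T=\beta_T$. ∎

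### A.2 Proof of the Upper Bound in Theorem 3.4

If $N<1$, the claimed bound exceeds 1 for a suitable $C$. Otherwise, the definition of $N$ gives

$$
\lambda_T\ge\frac1N\ge\frac{C_1T}n,\qquad n_1\lambda_T\ge C_1\log n,\qquad\lambda_T^{2r+s}\ge\frac{C_1T}n. \tag{3}
$$

With probability $1-O(n^{-2})$, every fold has at least $n/(2T)$ points and $\Sigma_0$ satisfies the conclusion of Lemma A.5 at $\lambda_T$. Because the output is clipped, the complementary event is negligible. We condition on such a $Z_0$ and such a fold assignment. Since $\Sigma_0$ vanishes on $W_0^\perp$, Lemma A.1 applies to every $\lambda\ge\lambda_T$.

#### A.2.1 Recurrence Relation of DCL-VR

Let $V_t(x)=\mathbb E(f_t(x)-f^*(x))^2$. Fix $t$, and put $\lambda=\lambda_t$ and $\delta=f^\lambda-f^*$. On $W_0$, define

$$
\Lambda=P\Sigma P+\lambda,\qquad\phi(x)=\Lambda^{-1/2}Pk_x,\qquad Q=\Lambda^{1/2}(\Sigma_0+\lambda)^{-1}\Lambda^{1/2},
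$$
$$
\Xi_l=\Lambda^{-1/2}(\Sigma_{t,l}-P\Sigma P)\Lambda^{-1/2},\qquad\zeta=\Lambda^{-1/2}\big(g_t-P\Sigma(f_{t-1}-f^*)\big).
$$

The leverage score $\ell(x)=\|\phi(x)\|^2$ satisfies $\ell\le1/\lambda$ and $\int\ell\,d\rho\le C\lambda^{-s}$. Also $\int\phi\otimes\phi\,d\rho\preceq I$.

The vectors $v_l=\Lambda^{1/2}(u_l-f^\lambda)$ satisfy $\|v_0\|\le1$ and

$$
v_l=R_lv_{l-1}-Q\nu_l,\qquad R_l=I-Q-Q\Xi_l,\qquad\nu_l=\zeta+\Xi_l\Lambda^{1/2}(f^\lambda-f_{t-1}).
$$

We have $\|I-Q\|\le\frac14$, $\mathbb E\Xi_l=0$ and $\mathbb E\Xi_l^2\preceq(n_1\lambda)^{-1}I$. For each fixed $v$, both $\mathbb E\|R_lv\|^2$ and $\mathbb E\|R_l^\top v\|^2$ are therefore at most $\|v\|^2/8$.

Given $f_{t-1}$, the two terms of $\nu_l$ are independent centered sample means. Bounding their covariances by second moments and using (3) gives

$$
\mathbb E\,\nu_l\otimes\nu_l\preceq\int\omega\,\phi\otimes\phi\,d\rho,\qquad\omega=\frac4{C_1N}(V_{t-1}+\delta^2)+\frac{2T}n.
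$$

Unrolling the recursion gives $v_L=R_L\cdots R_1v_0-\sum_lU_l\nu_l$. Here $U_l=R_L\cdots R_{l+1}Q$ is independent of $\nu_l$. Since $f_t-f^*=\delta+\langle\phi(\cdot),v_L\rangle$, Cauchy–Schwarz with weights $2^{L-l}$ yields

$$
V_t(x)\le3\delta(x)^2+3n^{-2}+\int\mathsf K(x,x')\,\omega(x')\,d\rho(x'), \tag{4}
$$

where $\mathsf K(x,x')=6\sum_l2^{L-l}\,\mathbb E\langle\phi(x),U_l\phi(x')\rangle^2$. The contraction bounds for $R_l^\top$ and $R_l$ give

$$
\int\mathsf K(x,x')\,d\rho(x')\le16\,\ell(x),\qquad\int\mathsf K(x,x')\,d\rho(x)\le16\,\ell(x'). \tag{5}
$$

#### A.2.2 Error Bound on Sets of Small Mass

Call a function $w$ *admissible* if $0\le w\le1$ and $\int w\,d\rho\le\tau$. For $V\ge0$, let $[V]$ be the supremum of $\int wV\,d\rho$ over admissible $w$. Then $[V]\le\min\{\int V\,d\rho,\ \tau\sup V\}$. In particular, Lemma A.1 gives $[\delta^2]\le9\psi(\lambda)$.

We claim that $[V_t]\le50\psi(\lambda_t)$ for all $t$. This holds at $t=0$, since $[V_0]\le\tau=\psi(1)$. Suppose it holds at $t-1$. By (2), (3) and $\psi(\lambda_t)\ge\psi(\lambda_T)=\lambda_T^{2r}$,

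$$
\frac{[\omega]}{\lambda_t}\le\frac{4\big(50\psi(\lambda_{t-1})+9\psi(\lambda_t)\big)}{C_1N\lambda_t}+\frac{2T}n\lambda_T^{-s}\le\frac{238}{C_1}\psi(\lambda_t)\le\psi(\lambda_t). \tag{6}
$$

If $w$ is admissible, then by (5) so is $\frac\lambda{16}\int w(x)\mathsf K(x,\cdot)\,d\rho(x)$. Hence (4) gives

$$[V_t]\le27\psi(\lambda_t)+3n^{-2}+16[\omega]/\lambda_t\le50\psi(\lambda_t),$$

which proves the claim.

At $t=T$, the function $\lambda_T\ell/C$ is admissible. Integrating (4) and using (5) and (6), we obtain

$$\int V_T\,d\rho\le30\lambda_T^{2r}+16\int\ell\,\omega\,d\rho\le C\lambda_T^{2r}=CN^{-2r\alpha_T}.$$

Substituting the value of $N$ completes the proof. ∎

### A.3 Proof of the Lower Bound in Theorem 3.4

We use the linear kernel on the unit ball of $\mathbb R^d$, a target $f^*=\langle\theta,\cdot\rangle$, and one point per party. Any probability mass not assigned below is placed at the origin.

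The term $cn^{-r/(2r+s)}$ is classical [6]. To obtain it in our normalization, take $d=\lceil n^{s/(2r+s)}\rceil$, mass $d^{-1/s}$ on each basis vector, standard Gaussian noise, and $\theta_a=\pm d^{-(r-1/2)/s-1/2}$. Flipping one sign changes the data law by KL divergence at most 2, so Assouad's lemma gives the bound.

For the other term, put $J=\lceil\log^3n\rceil$ and $\Theta=J^{8T/s}$. If $n<\Theta Tn_0$, the classical bound already suffices, because $\alpha_T\ge1/(2r+s)$. We therefore assume $n\ge\Theta Tn_0$.

#### A.3.1 Removing the Local Steps

A party holding $(x,y)$ maps $h$ to $h-\eta\,w(x)(\langle x,h\rangle-y)x$, where

$$w(x)=\sum_{l=0}^{E-1}(1-\eta\|x\|^2)^l\in[1,\bar E].$$

The map $x\mapsto\sqrt{w(x)}\,x$ is radial, continuous and strictly increasing in norm, and its image contains the unit ball. Let $\chi$ be its inverse on that ball. Then $\chi(v)$ is a multiple of $v$ by a factor in $[\bar E^{-1/2},1]$.

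Suppose the inputs are $x_i=\chi(v_i)$, with label noise $\varepsilon_i$. The reply to $h_t$ is determined by $Z$, $h_t$, the number of points used, and

$$
\sum_{i\text{ used}}\Big(v_iv_i^\top(h_t-\theta)-\varepsilon_i\sqrt{w(x_i)}\,v_i\Big). \tag{7}
$$

#### A.3.2 The Hard Instance

Take the schedule (2) with $N=n_0$. For $j=0,\dots,T$, set

$$
D_j=\max(1,\tau/\lambda_j),\quad d_j=J^{j+1}\lceil D_j\rceil,\quad K_j=J^2\lceil n_0\lambda_j\rceil,\quad\sigma_j^2=\Theta^{-2(j+1)}\lambda_j^{2r-1}/D_j.
$$

Since $\lambda_j^{2r-1}/D_j=\psi(\lambda_j)/\tau$, equation (2) becomes

$$\sigma_{j-1}^2=\Theta^2n_0\lambda_j\,\sigma_j^2. \tag{8}$$

Split $\mathbb R^d$ into *levels* of dimensions $d_0,\dots,d_T$, and write $v_{(j)}$ for the level-$j$ part of $v$. For a coordinate $a$ in level $i$, put $K(a)=K_i$. Let $K$ be the diagonal matrix with entries $K(a)$.

Draw $\theta_{(j)}\sim\mathcal N(0,\sigma_j^2I)$ independently. For each coordinate $a$ in level $i$, create the following *atoms anchored at $a$*:

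- $K_i$ *plain* atoms $v=e_a/2$;
- for each $j<i$, $K_i$ atoms of *type $j$*, of the form $v=e_a/2+\gamma/(4\sqrt{d_j})$. Each has its own independent standard Gaussian vector $\gamma$ in level $j$.

Every atom $v$ gives mass $\pi=1/(\Theta n_0)$ to $\chi(v)$. The label noise is standard Gaussian at plain atoms and zero elsewhere. There are at most $J^{T+4}n_0\le n$ atoms, and their total mass is at most $J^{-3}$.

We check the assumptions. Since $D_i\lambda_i$ is nonincreasing, the number $m_j$ of type-$j$ atoms is at most $4TJ^Td_jK_j$. By Lemma A.6(a) and Gaussian concentration, the following hold with probability $1-O(1/n)$:

- all atoms lie in the unit ball;
- $\|\theta_{(j)}\|^2\le2d_j\sigma_j^2$ for every $j$;
- for every $j<T$, the matrix of type-$j$ Gaussian vectors has squared norm at most $9m_j$.

A type-$j$ atom satisfies $vv^\top\preceq\frac12e_ae_a^\top+\frac1{8d_j}\gamma\gamma^\top$. With $\mathcal A=\sum_vvv^\top$ and $\Phi=J^{T+1}$, it follows that

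$$
K/4\preceq\mathcal A\preceq\Phi K,\qquad\pi\mathcal A/\bar E\preceq\Sigma\preceq\pi\mathcal A. \tag{9}
$$

If coordinate $a$ lies in level $j$, then $a\le2d_j\le4J^{T+1}\lambda_j^{-s}$. The $a$th eigenvalue of $\Sigma$ is at most $2J^{T+3}\lambda_j/\Theta\le a^{-1/s}$, which is Assumption 3.2. Operator monotonicity of $x^{2r-1}$ and (9) give

$$\|\Sigma^{1/2-r}\theta\|^2\le4\bar E\Theta\sum_j\lambda_j^{1-2r}\|\theta_{(j)}\|^2\le1,$$

which is Assumption 3.3.

Let $c_v\in\mathbb N^T$ count the private copies of atom $v$ in each fold. The laws $\mathrm{Bin}(n,p)$ and $\mathrm{Poi}(np)$ are within total variation distance $p$ [4]. At a cost of $J^{-3}$ in probability, we may thus take all these counts to be independent Poisson variables with mean $\bar c=n\pi/T\ge1$.

For fold $l$, the sum (7) equals $A^lh_t-b^l$, where

$$A^l=\sum_vc_v^l\,vv^\top,\qquad b^l=A^l\theta+\xi^l.$$

Given the counts, the $\xi^l_a$ are independent centered Gaussians.

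We now give the server more information. It knows all counts and which atoms occur in $Z$. It receives all $b^l$ after choosing $h_1$, and all $A^lh_t$ in round $t$. We extend its rules arbitrarily to impossible inputs, so that this experiment is defined for all values of the Gaussian variables. Its output defines one more vector $h_{T+1}$, with coordinates $\hat f(\chi(e_a/2))/\|\chi(e_a/2)\|$.

#### A.3.3 One Level per Round

Let $\Pi_j$ project onto the span of the level-$j$ parts of $h_1,\dots,h_{j+1}$. Define

$$\mathcal G_j=\big\{\|(I-\Pi_j)\theta_{(j)}\|^2\ge d_j\sigma_j^2/4\big\}.$$

**Lemma A.3.** *We have $\mathbb P(\mathcal G_0^c)\le C/J$, and $\mathbb P(\mathcal G_{j-1}\setminus\mathcal G_j)\le C/J$ for $1\le j\le T$.*

*Proof.* The query $h_1$ is independent of $\theta$, so the first claim follows from Lemma A.6(c).

Fix $j\ge1$. Call an atom *hidden* if it has type $j-1$ and does not occur in $Z$. Let $\Gamma$ be the matrix whose rows are the Gaussian vectors of the hidden atoms, and let $\vartheta=\theta_{(j)}/\sigma_j$. Let $\mathcal C$ consist of all the underlying randomness except $\Gamma$, $\vartheta$ and the $\xi_a^l$ in levels below $j$. Given $\mathcal C$, the pair $(\vartheta,\Gamma)$ is standard Gaussian.

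**Part 1: levels $j$ and above.** Fix a coordinate $a$ in one of these levels. Let $I_a$ be the set of hidden atoms anchored at $a$. These sets partition the rows of $\Gamma$. Let $C_a$ have columns $c_v$ for $v\in I_a$, and put $F_a=\sum_vv_a\,c_v\,v_{(j)}^\top$, summed over all atoms. Both matrices are $\mathcal C$-measurable, and

$$
(b_a^l)_{l\le T}=\frac{C_a(\Gamma\theta_{(j-1)})_{I_a}}{8\sqrt{d_{j-1}}}+\sigma_jF_a\vartheta+(\text{a }\mathcal C\text{-measurable term}). \tag{10}
$$

The number of public draws among the type-$(j-1)$ atoms anchored at $a$ is binomial with mean $K(a)/\Theta$. Hence $|I_a|\ge K(a)/2$, except with probability $2^{-K(a)/2}$.

Let $S=\mathbb Ec_vc_v^\top$. Then $S\succeq\bar cI$ and $\|S^{-1/2}\mathbb Ec_v\|\le1$. Poisson moments therefore give $\mathbb E\|S^{-1/2}c_v\|^4\le CT^2$. By Lemma A.7 and a union bound, with probability $1-O(1/n)$,

$$C_aC_a^\top\succeq K(a)S/4\quad\text{for all such }a.$$

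On this event, stack the matrices $8\sqrt{d_{j-1}}\,\sigma_jC_a^\top(C_aC_a^\top)^{-1}F_a$ into a matrix $M$. By (10), all entries $b_a^l$ in levels $j$ and above are determined by $\mathcal C$ and

$$u=\Gamma\theta_{(j-1)}+M\vartheta.$$

Moreover, $\|M\|_F^2\le256\,d_{j-1}\sigma_j^2Y$, where $Y=\sum_aK(a)^{-1}\|S^{-1/2}F_a\|_F^2$.

Fix atoms in the unit ball that satisfy (9), and average over the independent counts. Using $\mathbb E\|S^{-1/2}c_v\|^2=T\le K(a)$ and $\mathcal AK^{-1}\mathcal A\preceq\Phi\mathcal A$, we get

$$
\mathbb EY\le\sum_a\frac{\|\mathcal A_{a,(j)}\|^2+T\sum_vv_a^2\|v_{(j)}\|^2}{K(a)}\le(\Phi+1)\operatorname{tr}\mathcal A_{(j),(j)}\le2\Phi^2K_jd_j.
$$

By Markov's inequality and (8), with probability $1-O(1/J)$,

$$
\|M\|_F^2\le1024\,J^{2T+5}\Theta^{-2}\,\sigma_{j-1}^2d_{j-1}d_j\le\sigma_{j-1}^2d_{j-1}d_j/J. \tag{11}
$$

With probability $1-O(1/n)$, every fold also contains a plain point at every coordinate. Then each $\xi_a^l$ has variance at least $1/4$. This event and (11) are $\mathcal C$-measurable. We fix a value of $\mathcal C$ satisfying both.

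**Part 2: levels below $j$.** These levels contain at most $2Td_j/J$ entries $b_a^l$. Outside an event of unconditional probability $O(1/n)$, they all lie in $[-n^2,n^2]$. Given $(\mathcal C,\vartheta,\Gamma)$, their joint density is at most 1.

Let $\mathbb P_z$ denote the experiment, given $\mathcal C$, in which the server receives a fixed vector $z$ in place of these entries. We integrate over $z$ in the cube. Apart from the exceptional event, the conditional probability of $\mathcal G_{j-1}\setminus\mathcal G_j$ is then at most

$$
(2n^2)^{2Td_j/J}\sup_z\mathbb P_z(\mathcal G_{j-1}\setminus\mathcal G_j)\le e^{d_j/16}\sup_z\mathbb P_z(\mathcal G_{j-1}\setminus\mathcal G_j). \tag{12}
$$

**Part 3: the posterior under $\mathbb P_z$.** Given $\mathcal C$, one can compute $A^lh$ from two products: first $\Gamma h_{(j-1)}$, and then $\Gamma^\top y$ with $y_v=c_v^l\langle v,h\rangle$.

Therefore $h_1,\dots,h_{j+1}$ are determined by a record $\mathcal F$ of adaptive linear measurements of $(\vartheta,\Gamma)$. The record consists of $u$, the products $\Gamma(h_t)_{(j-1)}$ for $t\le j$, and at most $T^2$ products $\Gamma^\top y$. By Lemma A.6(b), the posterior is Gaussian. Its covariance is the projection onto the common null space $\mathcal N$ of these measurements.

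The event $\mathcal G_{j-1}$ is $\mathcal F$-measurable. Suppose it holds, and put $e=(I-\Pi_{j-1})\theta_{(j-1)}$. Consider the vectors $\delta\in\mathbb R^{d_j}$ for which $M\delta$ is orthogonal to every $y$ in the record. They form a subspace of codimension at most $T^2$. For each of them,

$$\big(\delta,\ -M\delta\,e^\top/\|e\|^2\big)\in\mathcal N.$$

Indeed, $\langle e,\theta_{(j-1)}\rangle=\|e\|^2$, and $e$ is orthogonal to $(h_t)_{(j-1)}$ for $t\le j$.

For a unit vector $\delta$ in this subspace, it follows that

$$\operatorname{Var}(\langle\delta,\vartheta\rangle\mid\mathcal F)=1-\operatorname{dist}((\delta,0),\mathcal N)^2\ge1-\|M\delta\|^2/\|e\|^2.$$

Sum over an orthonormal basis of the subspace and use (11). Since $\Pi_j$ is $\mathcal F$-measurable and has rank at most $T+1$,

$$\operatorname{tr}\operatorname{Cov}\big((I-\Pi_j)\vartheta\mid\mathcal F\big)\ge d_j-T^2-4d_j/J-(T+1)\ge\tfrac34d_j.$$

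Lemma A.6(c) now gives $\mathbb P_z(\mathcal G_{j-1}\setminus\mathcal G_j)\le e^{-d_j/8}$. Together with (12), this proves the lemma. ∎

#### A.3.4 Conclusion

With probability $1-O(T/J)$, the instance satisfies the assumptions and $\mathcal G_T$ holds. The plain atoms in level $T$ then give

$$
\|\hat f-f^*\|_\rho^2\ge\frac{\pi K_T}{4\bar E}\|(h_{T+1}-\theta)_{(T)}\|^2\ge\frac{\pi K_Td_T\sigma_T^2}{16\bar E}\ge\frac{\lambda_T^{2r}}{16\bar E\,\Theta^{2T+3}}.
$$

Here $\lambda_T=n_0^{-\alpha_T}$ and $\Theta^{2T+3}\le(\log n)^{CT^2}$. Averaging over the prior yields a fixed instance with the required risk. ∎

**Remark A.4.** All our hard instances can be made to satisfy the additional conditions of [17], with fixed constants. Their noise is Gaussian or zero.

Move the mass at the origin uniformly onto a disjoint copy of $[0,1]$. Give this interval zero labels, zero cross-kernel with the ball, and a cosine-series kernel with eigenvalues proportional to $i^{-1/s}$. The server can simulate the contribution of these points, and the combined eigenvalues are of exact order $i^{-1/s}$.

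For full support, mix a sufficiently small uniform mass on the ball into both input laws. This changes the experiment by an arbitrarily small total variation distance.

### A.4 Proof of Corollary 3.5

For $T=\lceil\log_{q_+}\log n\rceil$, Lemma A.2 gives $\beta_T\le1/\log n$. The upper bound of Theorem 3.4 is then $O((T/n)^{r/(2r+s)})$, which is below the target.

For $T\le\log_{q_+}\log n-4\log_{q_+}\log\log n$, Lemma A.2 gives $n_0^{r\beta_T}\ge\exp(c(\log\log n)^4)$. All logarithmic losses in the lower bound total at most $\exp(C(\log\log n)^3)$. The risk therefore exceeds the target. ∎

### A.5 Useful Lemmas

The first lemma is the usual consequence of the operator Bernstein inequality [18, 20].

**Lemma A.5.** *There is an absolute constant $C_0$ with the following property. Let $v_1,\dots,v_m$ be i.i.d. vectors in a separable Hilbert space, with $\|v_i\|^2\le B$, $\mathbb Ev_i\otimes v_i=\Sigma$ and $\operatorname{tr}\Sigma\le1$. If $1/n\le\lambda\le1$ and $m\lambda\ge C_0B\log n$, then with probability at least $1-n^{-2}$,*
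$$\pm\Big(\frac1m\sum_iv_i\otimes v_i-\Sigma\Big)\preceq\frac{\Sigma+\lambda}{300}.$$

**Lemma A.6.**

*(a) For $m\ge d$, the singular values of a standard Gaussian $m\times d$ matrix lie within $\sqrt d+t$ of $\sqrt m$, with probability at least $1-2e^{-t^2/2}$.*

*(b) After finitely many adaptive linear measurements, a standard Gaussian vector is conditionally Gaussian, with covariance the projection onto their common null space. After adaptive evaluations of a Haar orthogonal matrix and its transpose, the matrix is conditionally uniform among those consistent with the evaluations.*

*(c) If $X\in\mathbb R^d$ is Gaussian with any mean, and its covariance is at most $I$ and has trace at least $3d/4$, then $\mathbb P(\|X\|^2\le d/4)\le e^{-d/8}$.*

*Proof.* Part (a) is [24, Theorem 6.1]. Part (b) follows by induction, since each measurement is fixed given the earlier ones. For (c), let $\mu_i\in[0,1]$ be the eigenvalues of the covariance. Then $\mathbb Ee^{-\|X\|^2/2}\le\prod_i(1+\mu_i)^{-1/2}\le2^{-3d/8}$, and Markov's inequality applies. ∎

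**Lemma A.7.** *Let $z_1,\dots,z_m\in\mathbb R^T$ be i.i.d. with $\mathbb Ez_iz_i^\top=I$ and $\mathbb E\|z_i\|^4\le\kappa$. Then $\sum_iz_iz_i^\top\succeq\frac m2I$ with probability at least $1-Te^{-cm/\kappa}$.*

This is [23, Theorem 1.4] applied to the matrices $I-z_iz_i^\top\preceq I$.

## B Details on Section 4

### B.1 Proof of Theorem 4.1(a)

**The instance.** We keep the linear kernel, the one-point parties and the map $\chi$ of Appendix A.3.1. Labels are noiseless. Let $d=C_2T$ for a large integer constant $C_2$, and let $\nu$ be the uniform law on the unit ball $\mathbb B^d$.

Draw a standard Gaussian $4d\times d$ matrix $G$. Let $\nu_G$ be the law of $G^\top\xi/(4\sqrt d)$, where $\xi$ is uniform on $\mathbb B^{4d}$. With probability at least $1-2e^{-d/8}$, the singular values of $G/(4\sqrt d)$ lie in $[\frac18,1]$.

A $d$-dimensional marginal of $\xi$ has density proportional to $(1-\|x\|^2)^{3d/2}$ with respect to $\nu$. Its maximum lies in $[1,4^d]$, because $\mathbb B^d\times\mathbb B^{3d}\subset\sqrt2\,\mathbb B^{4d}$. On the singular value event, we therefore have

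$$\nu_G\le32^d\nu,\qquad\nu_G\ge2^{-d}\nu\ \text{ on }\tfrac1{16}\mathbb B^d. \tag{13}$$

Put $\mu=\min(B-1,1)\,32^{-d}d^{-1/s}$. Writing $\chi_\#$ for the image of a measure under $\chi$, set

$$\rho=(1-\mu)\delta_0+\mu\,\chi_\#\nu_G,\qquad\tilde\rho=\tfrac1B\delta_0+\big(1-\tfrac1B\big)\chi_\#\nu.$$

Then $\rho\le B\tilde\rho$ and $\kappa I\preceq\Sigma\preceq d^{-1/s}I$, where $\kappa=\mu/(64\bar E(4d+2))$. Draw $\theta$ independently and uniformly from the sphere of radius $\sqrt\kappa$. All assumptions hold, and $Z$ is independent of $(G,\theta)$.

Let $\nu_0$ be the image under $\chi$ of the uniform law on $\frac1{16}\mathbb B^d$. Let $h_{T+1}$ be the $L^2(\nu_0)$-projection of $\hat f$ onto linear functions. By (13),

$$\|\hat f-f^*\|_\rho\ge\sqrt\mu\,e^{-Cd}\,\|h_{T+1}-\theta\|. \tag{14}$$

(If $\hat f\notin L^2(\nu_0)$, the loss is infinite, and we set $h_{T+1}=0$.)

Condition on $Z$, the server's randomness, the folds, which private points lie at the origin, and the vectors $\xi_i$ of the other points. By (7), round $t$ reveals at most

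$$g_t=G^\top S_tG(h_t-\theta),$$

where $S_t$ is determined by the selected folds. We analyze this interaction for unconditioned $G$ and intersect with the singular value event at the end.

Add the vectors $h_1,g_1,\dots,g_T,h_{T+1}$ one at a time to a subspace $V$, initially zero. Let $e$ be the component of $\theta$ orthogonal to $V$. We claim that each addition divides $\|e\|$ by at most 8, except with probability $Ce^{-cd}$.

**Adding a query.** Write $(G,\theta)=(G_0O^\top,O\theta_0)$, where $O$ is Haar and independent of $(G_0,\theta_0)$. Given $(G_0,\theta_0)$, a round is simulated by evaluating $O^\top h_t$ and then evaluating $O$ at $G_0^\top S_tG_0(O^\top h_t-\theta_0)$.

By Lemma A.6(b), given the past evaluations, $e$ is uniform on a sphere in $V^\perp$. The next query is determined by those evaluations. Its new direction thus has correlation at most $\frac12$ in absolute value with $e$, except with probability $2e^{-cd}$.

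**Adding a reply.** Now condition on $\theta$ instead. Simulate each round by the products $G(h_t-\theta)$ and $G^\top y_t$, where $y_t=S_tG(h_t-\theta)$.

If $y_t$ lies in the span of the earlier $y_i$, then $g_t\in V$. Otherwise, let $y$ be its normalized component orthogonal to them. Adding $g_t$ to $V$ is the same as adding $G^\top y$.

All vectors multiplied by $G$ so far lie in $V+\mathbb R\theta$. The projection of $G^\top y$ onto $(V+\mathbb R\theta)^\perp$ is therefore conditionally standard Gaussian. By Lemma A.6(c), its norm is at least $\sqrt d/2$, except with probability $e^{-d/8}$. Since $\|G^\top y\|\le4\sqrt d$, the sine of the angle between $e$ and the new direction is at least $\frac18$. This proves the claim.

With probability at least $\frac12$, the instance satisfies the assumptions and $\|h_{T+1}-\theta\|\ge8^{-(2T+1)}\sqrt\kappa$. Combining this with (14) and averaging over $(G,\theta)$ proves (a). ∎

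### B.2 Proof of Theorem 4.1(b)

Use $E=1$ and all folds, and clip the final output. Put

$$\lambda=\max\{n^{-1/(2r+s)},\ C_0B\log n/n_0\}.$$

We may assume $\lambda\le1$. Let $P$ project onto $W$, let $\Sigma_X$ be the private empirical covariance, and put $A=P\Sigma_XP$ on $W$. The query $h=0$ reveals $b=\frac1n\sum_iy_iPk_{x_i}$. Each later round gives one product $Ah$.

Apply Lemma A.5 to $\Sigma_X$ and to

$$A_*=\frac1{n_0}\sum_{z\in Z}\frac{d\rho}{d\tilde\rho}(z)\,k_z\otimes k_z.$$

With probability at least $1-2n^{-2}$, Lemma A.1 applies and $\pm(A_*-A)\preceq(A+\lambda)/100$. We work on this event.

**Learning a preconditioner.** Following the homotopy approach of [10], we maintain an operator $\hat A$ with

$$\pm(\hat A-A)\preceq(A+\mu)/2, \tag{15}$$

while $\mu$ is halved from a value in $[2,4)$ down to $\lambda$. Initially $\hat A=0$ works. Since we count only products with $A$, a Frank–Wolfe iteration can replace the solver of [10].

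Suppose (15) holds at $2\mu$. Then $H=\hat A+2\mu$ satisfies $\frac12(A+\mu)\preceq H\preceq3(A+\mu)$. Put $\tilde A=H^{-1/2}AH^{-1/2}$, $a_z=H^{-1/2}k_z$, and

$$\mathcal K=\Big\{Y=\sum_zw_z\,a_z\otimes a_z:\ w_z\ge0,\ Y\preceq3I\Big\}.$$

We have $\|\tilde A\|\le2$. The set $\mathcal K$ contains $X_*=H^{-1/2}A_*H^{-1/2}$, and $\|X_*-\tilde A\|\le\frac1{50}$. It suffices to find $X\in\mathcal K$ with $\|X-\tilde A\|\le\frac16$, because $H^{1/2}XH^{1/2}$ then satisfies (15) at $\mu$.

Let $p=2\lceil\log_2n\rceil$, so that $(\dim W)^{1/p}\le2$. Write $\|\cdot\|_p$ for the Schatten norm. For the current $X\in\mathcal K$, put $\Delta=X-\tilde A$ and $\nabla=\Delta^{p-1}/\|\Delta\|_p^{p-2}$, with $\nabla=0$ if $\Delta=0$. Uniform smoothness [3] gives, for every self-adjoint $D$,

$$\|\Delta+D\|_p^2\le\|\Delta\|_p^2+2\operatorname{tr}(\nabla D)+p\|D\|_p^2. \tag{16}$$

Set $\epsilon=1/2400$. Average $\langle a_z,\Delta^{p/2}g\rangle\langle a_z,\Delta^{p/2-1}g\rangle$ over $C\log n$ fresh standard Gaussian vectors $g$. This takes $O(p\log n)$ products with $A$. By the scalar Bernstein inequality, with probability $1-n^{-3}$, it estimates $\langle a_z,\Delta^{p-1}a_z\rangle$ for every $z$ with error at most

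$$\epsilon\|\Delta^{p/2}a_z\|\,\|\Delta^{p/2-1}a_z\|\le\epsilon\|\Delta\|\,\langle a_z,\Delta^{p-2}a_z\rangle.$$

The weights $w_z$ are nonnegative. So we can estimate $\operatorname{tr}(\Delta^{p-1}Y)$ simultaneously for all $Y\in\mathcal K$, with error at most $3\epsilon\|\Delta\|\operatorname{tr}\Delta^{p-2}\le12\epsilon\|\Delta\|_p^{p-1}$.

Choose feasible weights that minimize the estimate, and call the resulting operator $Y$. Comparison with $X_*$ and Hölder's inequality give

$$\operatorname{tr}(\nabla(Y-X))\le\big(\tfrac1{25}+24\epsilon\big)\|\Delta\|_p-\|\Delta\|_p^2\le\tfrac1{800}-\tfrac12\|\Delta\|_p^2.$$

Update $X$ to $X+\gamma(Y-X)$, with $\gamma=1/(14400p)$. Since $\|Y-X\|_p\le6$, (16) bounds the new squared error by $(1-\gamma)\|\Delta\|_p^2+\gamma/200$. Starting from $X=0$, we reach $\|\Delta\|_p\le\frac16$ in $O(p)$ steps.

Over $O(\log n)$ values of $\mu$, this uses $O(\log^4n)$ rounds and fails with probability $O(n^{-2})$.

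**Solving the regression problem.** Let $H=\hat A+\lambda$ and $\bar h=(A+\lambda)^{-1}b$. By (15), the iteration

$$h\leftarrow h-\tfrac12H^{-1}\big((A+\lambda)h-b\big)$$

contracts the $(A+\lambda)$-norm of $h-\bar h$ by a factor $\frac23$. Starting from zero, $O(\log n)$ rounds give $\|h-\bar h\|_\lambda\le\|\bar h\|_\lambda/n$.

With $\varepsilon_i=y_i-f^*(x_i)$, we have

$$(A+\lambda)(\bar h-f^\lambda)=P\Big[\frac1n\sum_i\varepsilon_ik_{x_i}+(\Sigma_X-\Sigma)(f^*-f^\lambda)\Big].$$

On the event of Lemma A.5, this implies

$$\|\bar h-f^\lambda\|_\lambda\le2\Big\|(\Sigma+\lambda)^{-1/2}\frac1n\sum_i\varepsilon_ik_{x_i}\Big\|+\|f^*-f^\lambda\|_\lambda.$$

The first norm on the right has second moment at most $C\lambda^{-s}/n\le C\lambda^{2r}$. The second is at most $3\lambda^r$ by Lemma A.1. The clipped output therefore has risk at most $C\lambda^r$. ∎

## C Limitations and Future Works

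**Remaining Gaps.** For $B>1$, we do not determine the order of $T^*(n,B)$ between $\log n$ and $\log^4n$. For $B=1$, the exponent $\alpha_T$ and the leading constant in Corollary 3.5 are exact, but the logarithmic factors in Theorem 3.4 do not match.

**Scope of the Lower Bounds.** The bounds are worst-case over kernels and partitions, and a particular kernel may need fewer rounds. They treat the number of local steps as a constant, as [17] does. They also rely on the server seeing only the consensus. Some restriction of this kind is necessary: if the parties send $n_0\times n_0$ local covariance matrices, the server can compute the Nyström estimator in one round. Personalized broadcasts and a growing number of local steps remain to be studied.
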